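# Towards Low-Dimensional Distance Features: Two Adjacency Powers Match All Eigenspace Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-enhanced graph neural networks (DE-GNNs) attach a feature vector to every pair of nodes. On $n$-node graphs, the powers $\tilde A^0,\dots,\tilde A^n$ of the normalized adjacency matrix are known to be as expressive as all eigenspace projections. However, this guarantee uses a linear number of coordinates per pair. In this paper, we show that **two** explicit powers suffice for all $n$-node graphs simultaneously, and that one does not. This is the endpoint of a general trade-off: on graphs of average degree at most $\Delta$, any $q$ even and any $q$ odd powers suffice once their exponents reach $3q\Delta^{108(n/q)^2}$. For every $\varepsilon>0$, about $\varepsilon n$ powers therefore suffice, with polynomial exponents on all graphs and linear exponents on sparse graphs. We also prove that every sufficient set contains an even and an odd exponent of size at least $n/2-O(1)$. Using a recent theorem of Xiang, we further show that its exponents sum to $\Omega(n^2/\log n)$.

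## 1 Introduction

Message-passing networks are limited by the 1-dimensional Weisfeiler-Lehman test. DE-GNNs go beyond it by letting the message from $v$ to $u$ depend on a distance feature $d(u,v)$. Their expressive power is measured by the Generalized Distance Weisfeiler-Lehman (GD-WL) test (Zhang et al., 2023). The standard benchmark is the eigenspace projection distance $d^{EP}$, which dominates the commonly used distances (Zhang et al., 2024).

The paper introducing SDE-GNN (Anonymous) proves in its main result, Theorem 2, that the simpler feature
$$d^{AP}(u,v)=\big(\tilde A^0[u,v],\dots,\tilde A^n[u,v]\big)$$
is at least as expressive as $d^{EP}$. The proof inverts a Vandermonde system with one unknown per eigenvalue, so it needs linearly many powers. The resulting feature tensor has $\Theta(n^3)$ entries. Keeping only the first few powers does not solve this problem, because a prefix must have length $\Omega(n)$ (Flora et al., 2026).

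We show that far fewer powers suffice if larger exponents are allowed. The difference of two walk sequences is an exponential sum. It can vanish at many large exponents only if many of its leading eigenvalues are very close together, or many of its leading coefficients are very small. For graphs, the integrality of a resultant limits both possibilities. Our contributions are as follows.

- **Optimal feature dimension.** We reduce the number of powers from $n+1$ to two, and prove that two is the minimum.
- **A trade-off between dimension and walk length.** For every $q$, we give an explicit threshold beyond which any $q$ powers of each parity suffice.
- **Lower bounds.** We prove lower bounds for arbitrary sets of exponents. They show that no sufficient selection of coordinates of $d^{AP}$ has size $o(n/\log n)$.

## 2 Related Works

The equivalence of complete walk encodings and complete spectral encodings has been established, for various graph matrices, by Arvind et al. (2023), Black et al. (2024) and Gai et al. (2025). We do not claim it as new. These results use at least linearly many powers.

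The closest work on shorter encodings is that of Flora et al. (2026). They prove the $\Omega(n)$ bound for prefixes and show that $2n$ harmonic distances match the Laplacian eigenspace projections. They also show that if one harmonic distance separates a given pair of graphs, then all but $O(n^5)$ harmonic distances do. Their exceptional exponents depend on the pair, whereas our exponents work for all pairs at once.

Our tools have classical origins. Counting zeros of exponential sums by Rolle's theorem goes back to Laguerre (see Pólya & Szegő, Part V). Separating roots through an integral discriminant is the method of Mahler (1964). Effective non-vanishing of a recurrence with a dominant root is also known (e.g., Sha, 2015), and it is essentially the case $q=1$ of our zero estimate. Lemma 3 combines these ideas so that the logarithm of the threshold decreases quadratically in $q$. Our counterexamples use signed double covers (Bilu & Linial, 2006) and a parity gadget in the spirit of Cai, Fürer & Immerman (1992).

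Table 1: Sets of powers of $\tilde A$ that match $d^{EP}$. Here $\varepsilon,\eta\in(0,1)$ are arbitrary constants, and "sparse" means bounded average degree.

| Result | Graphs | Number of powers | Largest exponent |
|---|---|---|---|
| SDE-GNN | all | $n+1$ | $n$ |
| Ours | all | $2$ (optimal) | $n^{O(n^2)}$ |
| Ours | all | $\le\varepsilon n+2$ | $n^{O(1/\varepsilon^2)}$ |
| Ours | sparse | $\le\varepsilon n+2$ | $O(n)$ |
| Ours | sparse | $O(n/\sqrt{\log n})$ | $O(n^{1+\eta})$ |

## 3 Methodology

### 3.1 Distance Features from Selected Powers

All graphs are finite, simple and undirected, and have no isolated nodes. For $n\ge2$ and $\Delta\ge2$, let $\mathcal G(n,\Delta)$ be the class of graphs with at most $n$ nodes and **average** degree at most $\Delta$. Thus $\mathcal G(n,n)$ contains all graphs with at most $n$ nodes.

Let $\tilde A=D^{-1/2}AD^{-1/2}$. For a finite set $K$ of nonnegative integers, define
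$$d^K_G(u,v)=\big(\tilde A^i[u,v]\big)_{i\in K}\in\mathbb R^{|K|}.$$
We do not require $K$ to contain $0$ or $1$. For an integer $q\ge1$, put
$$N(n,\Delta,q)=3q\,\Delta^{108(n/q)^2}.\tag{1}$$
We select any $q$ even and any $q$ odd exponents that are at least $N(n,\Delta,q)$. The simplest choice is the *window* of $2q$ consecutive integers starting at $\lceil N(n,\Delta,q)\rceil$.

### 3.2 Cost of the Features

A window takes $2qn^2$ numbers to store. Repeated squaring computes it with $O(q+(n/q)^2\log\Delta)$ matrix products. For $q=\lceil n^{2/3}(\ln n)^{1/3}\rceil$, both the feature dimension and the number of products are $O(n^{2/3}\log^{1/3}n)$ on every graph. These counts refer to exact arithmetic (see Appendix D).

## 4 Theoretical Analysis

GD-WL with a distance $d$ starts from a constant coloring $\chi^0$ and repeats
$$\chi^{t+1}_G(u)=\mathrm{hash}\big(\{\!\{(\chi^t_G(v),d_G(u,v)):v\in V\}\!\}\big),$$
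where the hash is injective. It distinguishes two graphs if their multisets of colors differ in some round.

**Distance feature mapping.** Write $\tilde A=\sum_\theta\theta P_\theta$, where $P_\theta$ is the orthogonal projection onto the $\theta$-eigenspace. We set $P_\theta=0$ if $\theta$ is not an eigenvalue. The feature $d^{EP}_G(u,v)$ lists the pairs $(1-\theta,P_\theta[u,v])$ over the eigenvalues $\theta$, in order.

We call $K$ **sufficient** for a class of graphs if GD-WL with $d^K$ and GD-WL with $d^{EP}$ distinguish exactly the same pairs of graphs in that class.

Theorem 1 compares individual node pairs, Theorem 2 compares the two tests, and Theorem 3 gives the lower bounds. The proofs are in Appendices C.1–C.3. Subscripts $1$ and $2$ refer to the graphs $G_1$ and $G_2$.

**Theorem 1.** *Suppose that $K$ contains $q$ even and $q$ odd integers that are all at least $N(n,\Delta,q)$. Let $G_1,G_2\in\mathcal G(n,\Delta)$. If $d^K_{G_1}(u,v)=d^K_{G_2}(x,y)$, then*

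- *$\tilde A_1^i[u,v]=\tilde A_2^i[x,y]$ for every $i\ge1$;*
- *$P_{1,\theta}[u,v]=P_{2,\theta}[x,y]$ for every $\theta\ne0$.*

**Remark 1.** The two graphs need not have the same spectrum or the same size. There are only $2q$ equations for up to $2n$ unknown coefficients, so linear algebra alone cannot give the conclusion. The eigenvalue $0$ is invisible to positive powers, but color refinement recovers it in the next theorem.

**Theorem 2.** *Every $K$ as in Theorem 1 is sufficient for $\mathcal G(n,\Delta)$. In particular:*

1. *For $N=3n^{108n^2}$, the set $\{N,N+1\}$ is sufficient for all graphs with at most $n$ nodes.*
2. *For $0<\varepsilon<1$, a window of at most $\varepsilon n+2$ exponents, each $O(n\Delta^{432/\varepsilon^2})$, is sufficient for $\mathcal G(n,\Delta)$.*
3. *For fixed $\Delta$ and $\eta>0$, a window of $O(n/\sqrt{\log n})$ exponents, each $O(n^{1+\eta})$, is sufficient for $\mathcal G(n,\Delta)$.*

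**Remark 2.** Item 1 gives the conclusion of the SDE-GNN theorem with two coordinates in place of $n+1$. On sparse graphs, item 2 reduces the dimension by any constant factor while keeping the walk length linear.

**Theorem 3.**

1. *Let $n\ge28$. If $K$ is sufficient for the connected graphs with at most $n$ nodes and maximum degree at most $5$, then $K$ contains an even and an odd integer that are both at least $(n-17)/2$.*
2. *If $K$ is sufficient for all graphs with at most $n$ nodes, then, as $n\to\infty$,*
$$\sum_{i\in K}i\ \ge\ \Big(\frac1{64}-o(1)\Big)\frac{n^2}{\log_2n}.$$

**Remark 3.** By item 1 and Theorem 2, the smallest sufficient set has exactly two elements for every $n\ge28$. Item 1 also shows that a prefix needs $n/2-O(1)$ powers, so no prefix attains the dimensions in Theorem 2 for $\varepsilon<1/2$ and large $n$. By item 2, a sufficient subset of $\{0,\dots,n\}$ has $\Omega(n/\log n)$ elements. Exponents larger than $n$ are therefore unavoidable below that dimension. Item 2 uses two cited theorems on random graphs, which are stated in Appendix C.3 and used nowhere else.

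## 5 Conclusion

Exactly two adjacency powers are needed for GD-WL to match the eigenspace projection distance on all graphs of a given order $n\ge28$. Using more powers permits smaller exponents, and on sparse graphs any fixed positive fraction of $n$ already permits linear ones. The lower bounds show that both parities are necessary, and that a strongly reduced dimension must be paid for with longer walks.

## A Examples to Show the Limits of Selected Powers

A **probe** is a connected graph $X$ with a root $o$ and a sign $\epsilon_{vw}\in\{\pm1\}$ on each edge. We also allow the one-node probe $T$. The *double* of $X$ has nodes $(v,s)$ with $s\in\{\pm1\}$. Each edge $vw$ of $X$ gives the two edges $\{(v,s),(w,\epsilon_{vw}s)\}$.

Let the **core** $C=\{\pm1\}^3$ be an independent set of eight nodes, viewed as a group under coordinatewise multiplication. Consider its characters
$$\psi_1(c)=c_1,\qquad\psi_2(c)=c_2,\qquad\psi_3(c)=c_1c_2,\qquad\psi_4(c)=c_3.$$

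Given probes $X$ and $Y$, put $(X_1,X_2,X_3,X_4)=(T,T,X,Y)$. The graph $G(X,Y)$ consists of $C$ and disjoint doubles of these four probes. In addition, the node $(o,s)$ of the $j$-th double is joined to the four core nodes with $\psi_j(c)=s$.

This graph is connected and has $12+2|V(X)|+2|V(Y)|$ nodes. Core nodes have degree $4$. The degree $k_v$ of $(v,s)$ is the degree of $v$ in its probe, plus $4$ if $v$ is the root.

Let $M_X$ be the symmetric matrix indexed by $\{*\}\cup V(X)$ whose nonzero entries are
$$M_X[*,o]=\frac1{\sqrt{k_o}},\qquad M_X[v,w]=\frac{\epsilon_{vw}}{\sqrt{k_vk_w}}\quad(vw\in E(X)).$$
The **return sequence** of $X$ is $r_X(i)=M_X^i[*,*]$. It starts with $r_X(0)=1$, $r_X(1)=0$ and $r_X(2)=1/k_o$. All our counterexamples are pairs $G(X,Y)$, $G(Y,X)$.

## B Introduction of GD-WL

Call a coloring $\chi$ of $V_1\sqcup V_2$ **$d$-stable** if it satisfies two conditions.

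- Each color occurs equally often in $V_1$ and in $V_2$.
- Whenever $u\in V_1$ and $x\in V_2$ have the same color, there is a color-preserving bijection $f:V_1\to V_2$ with $d_{G_1}(u,v)=d_{G_2}(x,f(v))$ for all $v$.

The following fact is standard.

**Lemma 1.** *GD-WL with $d$ fails to distinguish $G_1$ and $G_2$ if and only if a $d$-stable coloring exists.*

*Proof.* By induction, $\chi^{t+1}$ refines $\chi^t$ on $V_1\sqcup V_2$. Hence they define the same partition for some $t$. If the graphs are not distinguished, this $\chi^t$ is $d$-stable.

Conversely, let $\chi$ be $d$-stable. Induction on $t$ shows that $\chi(u)=\chi(x)$ implies $\chi^t(u)=\chi^t(x)$ for $u\in V_1$ and $x\in V_2$. Thus the color multisets agree in every round. ∎

## C Proofs of Theorems

We begin with four lemmas. Lemmas 2–4 bound the zeros of walk sequences, and Lemma 5 analyzes the graphs of Appendix A. We use the convention $0^0=1$.

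**Lemma 2.** *Let $\mu_1,\dots,\mu_m$ be distinct reals and let $c_1,\dots,c_m$ be nonzero reals, with $m\ge1$. Suppose that*
$$\sum_j\frac{c_j}{z-\mu_j}=\frac{g(z)}{\Psi(z)},\qquad g,\Psi\in\mathbb Z[z],$$
*where the leading coefficient of $\Psi$ has absolute value at most $\Lambda$. Then*
$$\prod_{j=1}^m\Big(|c_j|\prod_{l\ne j}|\mu_j-\mu_l|\Big)\ge\Lambda^{-2m}.$$

*Proof.* Divide $g$ and $\Psi$ by their greatest common divisor over $\mathbb Q$, normalized to be a primitive integer polynomial. By Gauss's lemma the quotients have integer coefficients, and the new leading coefficient $\ell$ of $\Psi$ divides the old one.

Now $\Psi=\ell\prod_j(z-\mu_j)$ and $\deg g<m$. The resultant $\ell^{\deg g}\prod_jg(\mu_j)$ of these coprime integer polynomials is a nonzero integer. Substituting
$$g(\mu_j)=c_j\Psi'(\mu_j)=\ell c_j\prod_{l\ne j}(\mu_j-\mu_l)$$
and using $1\le|\ell|\le\Lambda$ gives the claim. ∎

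**Lemma 3.** *Let $1\ge\mu_1>\dots>\mu_m>0$ with $m\ge1$, and let $c_1,\dots,c_m$ be nonzero reals with $\sum_j|c_j|\le1$. Put*
$$w_j=|c_j|\prod_{l\ne j}|\mu_j-\mu_l|,$$
*and suppose that $\prod_jw_j\ge e^{-h}$ for some $h>0$. Then, for every integer $q\ge1$, the function $F(x)=\sum_jc_j\mu_j^x$ has fewer than $q$ distinct real zeros $x\ge qe^{6h/q^2}$.*

*Proof.* Put $\lambda_j=-\ln\mu_j$ and $x_0=qe^{6h/q^2}$. Suppose that $F$ has $q$ zeros in $[x_0,\infty)$.

By Rolle's theorem applied to $e^{\lambda x}F(x)$, the operator $\frac d{dx}+\lambda$ reduces the number of zeros in this interval by at most one. It multiplies the $i$-th term of $F$ by $\lambda-\lambda_i$.

If $m\le q$, apply the operators with $\lambda=\lambda_2,\dots,\lambda_m$. The result is a single nonzero exponential that has a zero, which is impossible. So assume $m>q$, and put $a=\lceil q/2\rceil$.

*Step 1: one leading term has large weight.* All factors $|c_j|$ and $|\mu_j-\mu_l|$ are at most $1$. Hence every subproduct of $\prod_jw_j$ is at least $e^{-h}$. In particular $w_1\cdots w_a\ge e^{-h}$, so we can fix $j\le a$ with
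$$w_j\ge e^{-2h/q}.\tag{2}$$

*Step 2: the leading bases are spread out.* Let $\gamma=\mu_a-\mu_{q+1}$. The $b=\lfloor q/2\rfloor+2$ numbers $\mu_a,\dots,\mu_{q+1}$ contribute $b(b-1)\ge q^2/4$ difference factors to $\prod_iw_i$, each at most $\gamma$. Thus $\gamma^{b(b-1)}\ge e^{-h}$, and
$$\gamma\ge e^{-4h/q^2}.\tag{3}$$

*Step 3: remove the other leading terms.* Let $L=\{1,\dots,q\}\setminus\{j\}$, and apply the $q-1$ operators with $\lambda=\lambda_l$, $l\in L$. At least one zero $x\ge x_0$ remains, so
$$c_je^{-\lambda_jx}\prod_{l\in L}(\lambda_l-\lambda_j)=-\sum_{i>q}c_ie^{-\lambda_ix}\prod_{l\in L}(\lambda_l-\lambda_i).\tag{4}$$

On $(0,1]$ we have $|\ln\mu-\ln\mu'|\ge|\mu-\mu'|$. For $i>q$, the number $\beta_i=\lambda_i-\lambda_j$ therefore satisfies $\beta_i\ge\gamma$. For $l\in L$, we also have
$$\frac{|\lambda_l-\lambda_i|}{|\lambda_l-\lambda_j|}\le1+\frac{\beta_i}{|\lambda_l-\lambda_j|}\le\frac{1+\beta_i}{|\mu_l-\mu_j|}\le\frac{e^{\beta_i}}{|\mu_l-\mu_j|}.$$
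Since $x\ge q$, Equation (4) gives
$$w_j\le|c_j|\prod_{l\in L}|\mu_l-\mu_j|\le\sum_{i>q}|c_i|e^{-(x-q+1)\beta_i}\le e^{-(x-q+1)\gamma}.$$
Combining this with (2) and (3),
$$x\le q-1+\frac{2h}q\,e^{4h/q^2}<q\Big(1+\frac{2h}{q^2}\Big)e^{4h/q^2}\le x_0,$$
which is a contradiction. ∎

Call a real sequence $s_i=\sum_\theta c_\theta\theta^i$ **admissible** if the following three conditions hold.

- The sum has at most $2n$ distinct bases $\theta$, all in $[-1,1]$.
- $\sum_\theta|c_\theta|\le2n$.
- $\sum_\theta c_\theta/(z-\theta)=g(z)/\Phi(z)$ with $g,\Phi\in\mathbb Z[z]$, where the leading coefficient of $\Phi$ has absolute value at most $\Delta^{2n}$.

**Lemma 4.** *Let $K$ be as in Theorem 1. An admissible sequence that vanishes on $K$ vanishes at every $i\ge1$.*

*Proof.* Fix a parity $p\in\{0,1\}$. Collecting equal values of $\theta^2$ and dropping zero coefficients, write
$$s_{2k+p}=\sum_\theta c_\theta\theta^p(\theta^2)^k=\sum_{j=1}^mc_j\mu_j^k.$$
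Here $m\le2n$, the $\mu_j\in[0,1]$ are distinct, and $\sum_j|c_j|\le2n$.

The base $0$ can occur only when $p=0$, and then it affects only $s_0$. It is therefore enough to show that no $\mu_j$ is positive. Suppose that one is.

Define integer polynomials $\Psi,g_0,g_1$ by
$$\Psi(z^2)=\Phi(z)\Phi(-z),\qquad g(z)\Phi(-z)=zg_0(z^2)+g_1(z^2).$$
For large $|z|$ we have $\sum_is_iz^{-i-1}=g(z)\Phi(-z)/\Psi(z^2)$. Separating the odd and even parts gives
$$\sum_j\frac{c_j}{z-\mu_j}=\sum_{k\ge0}s_{2k+p}z^{-k-1}=\frac{g_p(z)}{\Psi(z)}.$$
Lemma 2 applies with $\Lambda=\Delta^{4n}$. Since $m\le2n$ and $2n\le2^n\le\Delta^n$,
$$\prod_j\Big(\frac{|c_j|}{2n}\prod_{l\ne j}|\mu_j-\mu_l|\Big)\ge\Delta^{-8nm}(2n)^{-m}\ge\Delta^{-18n^2}.$$
Every factor is at most $1$, so this inequality survives the deletion of a term with base $0$.

We may now apply Lemma 3 to the positive bases, with coefficients $c_j/(2n)$ and $h=18n^2\ln\Delta$. It shows that $s_{2k+p}=0$ for fewer than $q$ integers $k\ge x_0$, where $x_0=q\Delta^{108(n/q)^2}$.

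However, $K$ contains $q$ integers $2k+p\ge3x_0$. Each has $k\ge(3x_0-1)/2\ge x_0$, which is a contradiction. ∎

**Lemma 5.** *Let $X$ and $Y$ be probes whose roots have equal degree. Suppose that $r_X(i)=r_Y(i)$ for all $i\in K$, but $r_X\ne r_Y$. Then GD-WL distinguishes $G(X,Y)$ from $G(Y,X)$ with $d^{EP}$, but not with $d^K$.*

*Proof.* We first compute the powers of $\tilde A$. The space of real functions on the nodes is the orthogonal sum of the following $\tilde A$-invariant subspaces.

- The span of $\mathbf 1_C/\sqrt8$ and all vectors $(e_{(v,+)}+e_{(v,-)})/\sqrt2$. We index this basis by $*$ and the probe nodes. Here $\tilde A$ acts by a matrix $S$ that does not depend on which probe is attached along which character.
- For each $j$, the span of $\psi_j/\sqrt8$ and the vectors $(e_{(v,+)}-e_{(v,-)})/\sqrt2$ with $v\in X_j$. Here $\tilde A$ acts by $M_{X_j}$.
- The span of the three remaining characters of $C$. Here $\tilde A$ is zero.

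To check this, note that a nontrivial character $\psi$ sums to $4s$ over $\{c:\psi_j(c)=s\}$ if $\psi=\psi_j$, and to zero otherwise.

For $c,c'\in C$ and $v\in X_j$, we obtain
$$\tilde A^i[c,c']=\tfrac18\Big(S^i[*,*]+\sum_{l=1}^4\psi_l(cc')\,r_{X_l}(i)\Big)\qquad(i\ge1),\tag{5}$$
$$\tilde A^i[c,(v,s)]=\tfrac14\big(S^i[*,v]+s\psi_j(c)M_{X_j}^i[*,v]\big)\qquad(i\ge0),\tag{6}$$
$$\tilde A^i[(v,s),(w,s')]=\tfrac12\big(S^i[v,w]+ss'M_{X_j}^i[v,w]\big)\qquad(i\ge0).\tag{7}$$
The last term of (7) is omitted when $w$ belongs to another probe.

*The test with $d^K$ fails.* Regard the two graphs as having the same nodes, with the attachments of $X$ and $Y$ exchanged. Give the core one color, and give each pair $\{(v,+),(v,-)\}$ its own color.

In (6) and (7), fix either node and let the other range over its color class. The sign $s\psi_j(c)$ or $ss'$ then takes both values equally often. Thus the resulting multiset of entire power sequences depends only on the two colors, and it is the same in both graphs.

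In (5), the product $cc'$ ranges over $C$ as $c'$ does. For $i\in K$, the entry is the same function of $cc'$ in both graphs. This includes $i=0$, where the entry is the indicator of $cc'=(1,1,1)$. The coloring is therefore $d^K$-stable, and Lemma 1 applies.

*The test with $d^{EP}$ succeeds.* Choose $k$ with $r_X(k)\ne r_Y(k)$. The roots have equal degree, so $r_X(2)=r_Y(2)$ and $k\ge3$. The color multiset after one round with $d^{EP}$ determines
$$\Sigma=\sum_{u,v}\big(\tilde A^2[u,v]\big)^2\tilde A^k[u,v].$$
By the preceding argument, pairs outside $C\times C$ contribute equally in the two graphs.

On $C\times C$, expand the product using (5), and put $\psi_0=1$. A product $\psi_a\psi_b\psi_l$ has nonzero sum over $C$ only when its indices are a permutation of some $(0,j,j)$ or of $(1,2,3)$. The total contribution of the first kind is symmetric in $X$ and $Y$. In $G(X,Y)$, the second kind contributes
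$$\tfrac18\big(2r_T(2)^2r_X(k)+4r_T(2)r_T(k)r_X(2)\big).$$
Since $r_T(2)=1/4$, the two values of $\Sigma$ differ by $(r_X(k)-r_Y(k))/64\ne0$. ∎

### C.1 Proof of Theorem 1

Put
$$a_i=\tilde A_1^i[u,v],\qquad b_i=\tilde A_2^i[x,y],\qquad\alpha=\deg(u)\deg(v),\qquad\beta=\deg(x)\deg(y).$$
We have $(zI-\tilde A)^{-1}=D^{1/2}(zD-A)^{-1}D^{1/2}$. Cramer's rule therefore gives
$$\sum_\theta\frac{P_{1,\theta}[u,v]}{z-\theta}=\sqrt\alpha\,\frac{f_1(z)}{\Phi_1(z)},\qquad\sum_\theta\frac{P_{2,\theta}[x,y]}{z-\theta}=\sqrt\beta\,\frac{f_2(z)}{\Phi_2(z)},\tag{8}$$
where $f_j\in\mathbb Z[z]$ and $\Phi_j=\det(zD_j-A_j)\in\mathbb Z[z]$.

The leading coefficient of $\Phi_j$ is the product of the degrees of $G_j$, which is at most $\Delta^n$ by the AM–GM inequality. All eigenvalues lie in $[-1,1]$, and $\sqrt\alpha,\sqrt\beta\le n$. In either graph, Cauchy–Schwarz gives
$$\sum_\theta|P_\theta[u,v]|\le\sum_\theta\|P_\theta e_u\|\,\|P_\theta e_v\|\le1.$$

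*Case 1: $\sqrt{\alpha\beta}$ is an integer.* The sequence $\sqrt\alpha\,(a_i-b_i)$ has generating function
$$\frac{\alpha f_1\Phi_2-\sqrt{\alpha\beta}\,f_2\Phi_1}{\Phi_1\Phi_2},$$
so it is admissible. It vanishes on $K$. By Lemma 4, $a_i=b_i$ for all $i\ge1$.

*Case 2: $\sqrt{\alpha\beta}$ is irrational.* Expanding (8) at infinity shows that $a_i\in\sqrt\alpha\,\mathbb Q$ and $b_i\in\sqrt\beta\,\mathbb Q$. These two sets meet only in $0$, so $a_i=b_i=0$ for $i\in K$. The sequences $\sqrt\alpha\,a_i$ and $\sqrt\beta\,b_i$ are each admissible. By Lemma 4, $a_i=b_i=0$ for all $i\ge1$.

This proves the first statement. It says that
$$\sum_{\theta\ne0}\theta^i\big(P_{1,\theta}[u,v]-P_{2,\theta}[x,y]\big)=0\qquad\text{for all }i\ge1.$$
The second statement follows from the invertibility of a Vandermonde matrix. ∎

### C.2 Proof of Theorem 2

The feature $d^{EP}$ determines $d^K$, so every $d^{EP}$-stable coloring is $d^K$-stable. By Lemma 1, it remains to prove the converse.

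Let $\chi$ be $d^K$-stable. Take $u\in V_1$ and $x\in V_2$ of the same color, with corresponding bijection $f$. By Theorem 1,
$$P_{1,\theta}[u,v]=P_{2,\theta}[x,f(v)]\qquad(v\in V_1,\ \theta\ne0).\tag{9}$$
An orthogonal projection satisfies $P[u,u]=\sum_vP[u,v]^2$. Hence
$$P_{1,\theta}[u,u]=P_{2,\theta}[x,x]\qquad(\theta\ne0).\tag{10}$$

Summing (10) along any color-preserving bijection shows that each nonzero eigenvalue has the same multiplicity in both graphs. Since $|V_1|=|V_2|$, the eigenvalue $0$ does too. The spectra are therefore equal.

Next we arrange that $f(u)=x$. Let $y=f(u)$. Then $\chi(y)=\chi(x)$, and (9) and (10) give
$$P_{2,\theta}[x,y]=P_{1,\theta}[u,u]=P_{2,\theta}[x,x]\qquad(\theta\ne0).$$
If $y\ne x$, composing $f$ with the transposition of $x$ and $y$ thus preserves both the colors and (9).

Now $I[u,v]=I[x,f(v)]$ for all $v$. Since $P_0=I-\sum_{\theta\ne0}P_\theta$, Equation (9) also holds for $\theta=0$. Thus $\chi$ is $d^{EP}$-stable, and $K$ is sufficient.

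The three items follow from (1) by using the window with the following parameters:

1. $q=1$ and $\Delta=n$;
2. $q=\lceil\varepsilon n/2\rceil$;
3. $q=\big\lceil n\sqrt{108\ln\Delta/(\eta\ln n)}\,\big\rceil$, for which $\Delta^{108(n/q)^2}\le n^\eta$. ∎

### C.3 Proof of Theorem 3

**Item 1, even exponents.** Put $\ell=\lfloor(n-14)/4\rfloor\ge2$. Let $X$ and $Y$ be paths with $\ell$ and $\ell+1$ nodes, rooted at an end, with all signs positive.

The matrices $M_X$ and $M_Y$ describe weighted paths starting at $*$, so both return sequences vanish at odd indices. Their first $\ell-1$ edge weights agree and their $\ell$-th edge weights differ. Hence the sequences agree below $2\ell$. They differ at $2\ell$, where exactly one closed walk from $*$ uses the $\ell$-th edge.

The graphs $G(X,Y)$ and $G(Y,X)$ have $4\ell+14\le n$ nodes and maximum degree $5$. By Lemma 5, a sufficient $K$ contains an even integer that is at least $2\ell\ge(n-17)/2$.

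**Item 1, odd exponents.** Put $\ell=\lfloor(n-20)/4\rfloor\ge2$. Take a path with $\ell$ nodes, rooted at one end, and add two nodes that form a triangle with the other end. Let $X$ have all signs positive. Let $Y$ differ only in the sign of the edge between the two new nodes.

A closed walk has odd length exactly when it uses this edge an odd number of times. Thus $r_Y(i)=(-1)^ir_X(i)$. The shortest odd closed walk from $*$ has length $2\ell+3$, and $r_X(2\ell+3)>0$. So the two sequences are distinct, and they differ only at odd indices $i\ge2\ell+3$.

The two graphs have $4\ell+20\le n$ nodes and maximum degree $5$. By Lemma 5, a sufficient $K$ contains an odd integer that is at least $2\ell+3\ge(n-17)/2$.

**Item 2.** Let $H$ be a uniformly random graph on $m$ labeled nodes, with adjacency matrix $B$ and with isolated nodes allowed. Each of the following holds with probability $1-o(1)$.

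- $H$ is *controllable*: the vectors $\mathbf 1,B\mathbf 1,\dots,B^{m-1}\mathbf 1$ are linearly independent (O'Rourke & Touri, 2016).
- $H$ is determined up to isomorphism by the adjacency spectra of $H$ and of its complement (Xiang, 2026).

Hence there is a family $\mathcal H$ of pairwise non-isomorphic graphs with both properties and
$$|\mathcal H|\ge(1-o(1))\,2^{\binom m2}/m!\,.$$

Take $m=\lfloor n/4\rfloor-4$. For $H\in\mathcal H$, let $X_H$ be the complete graph on $V(H)\cup\{o\}$, rooted at $o$, whose negative edges are exactly the edges of $H$. Then $k_o=m+4$, and $k_v=m$ for $v\ne o$. Any two such probes give graphs with $4m+16\le n$ nodes.

*The return sequences are distinct.* Let $J$ be the all-ones matrix and put $R=J-I-2B$. Taking Schur complements twice gives
$$\sum_{i\ge0}r_{X_H}(i)z^{-i-1}=\left(z-\frac1{m+4}\Big(z-\frac{\mathbf 1^\top(zI-R/m)^{-1}\mathbf 1}{m(m+4)}\Big)^{-1}\right)^{-1}.$$
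So $r_{X_H}$ determines $\mathbf 1^\top(zI-R)^{-1}\mathbf 1$. By the Sherman–Morrison formula, this function equals $Q/(1-Q)$, where $Q=\mathbf 1^\top((z+1)I+2B)^{-1}\mathbf 1$. Thus $r_{X_H}$ determines $Q$, and hence
$$W(z)=\mathbf 1^\top(zI-B)^{-1}\mathbf 1.$$

By controllability, $W$ has $m$ distinct poles, and they form the spectrum of $H$. The characteristic polynomial of the complement is
$$\det\big((z+1)I+B\big)\,\big(1+W(-z-1)\big),$$
so it is determined as well. Therefore $r_{X_H}$ determines $H$ within $\mathcal H$.

*Each coordinate takes few values.* A closed walk from $*$ has weight $\pm\prod1/k_v$, with one factor for each visit to a probe node. So $(m(m+4))^i\,r_{X_H}(i)$ is an integer. Also $|r_{X_H}(i)|\le1$, because $M_{X_H}$ is a restriction of a normalized adjacency matrix.

For $i\ge1$, there are thus at most $2(m(m+4))^i+1\le n^{2i}$ possible values of $r_{X_H}(i)$. For $i=0$ there is one.

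If $K$ is sufficient, Lemma 5 forces these return sequences to have distinct restrictions to $K$. Consequently
$$2\log_2n\sum_{i\in K}i\ \ge\ \log_2|\mathcal H|\ \ge\ (1-o(1))\frac{n^2}{32},$$
which is the claim. ∎

## D Limitation

The number of powers in Theorem 2(1) is optimal, but we do not determine the optimal size of the exponents. For two powers, the larger exponent must be $\Omega(n^2/\log n)$, while our upper bound is $n^{O(n^2)}$. The constant $108$ has not been optimized.

Like the SDE-GNN theorem, our results concern exact feature values. High powers can require very high precision, so the savings are in feature dimension and in the number of matrix products. We make no claim about bit complexity or floating-point implementations.
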